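\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{sassum}[thm]{Standing Assumption}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

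\title{Distributionally Robust Nash Equilibria without Observability:\\ Optimal Rates from Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider concave one-shot games whose utilities are Lipschitz in a random vector with an unknown distribution on a cube in $\R^m$. Each of $N$ i.i.d.\ samples is seen only through $k\le m-2$ scalar readings. For games whose dependence on the uncertainty is generated by $K$ Lipschitz functions, we show that the best attainable Nash error has order
\[
\min\big\{(\log K/N)^{1/(m-k)},\ N^{-1/(2m-k)}\big\}.
\]
The lower bound holds for every fixed semialgebraic family of sensors, even if they are steered adaptively with knowledge of the game and communication is unlimited. The upper bound is attained by the distributionally robust Nash equilibria (DRoNE) of an explicit ambiguity set, built from exact distances to $k$ Gaussian random positions per sample. Constants depend on $m$ and on the sensor family. In particular, for fixed $K$, one distance per sample in $\R^3$ gives the rate $N^{-1/2}$ of full observation. We also show that $N^{-1/(2m-k)}$ is the optimal DRoNE error among ambiguity sets that contain the true distribution with high confidence and are built without reference to the game. For smooth, strongly monotone games, a distributed algorithm approaches the Nash equilibrium at the optimal rate $N^{-1/(m-k)}$. Finally, for $k=1$, linear sensors steered independently of the game give only $N^{-1/m}$, so they are strictly worse than range sensors.
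\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that interact in an uncertain environment seldom observe all of it. A robot may measure its distance to a passing target but not the bearing, and the target may be gone before enough other robots can locate it. The agents then hold many samples of the uncertainty, none of which they can reconstruct. They still have to choose strategies from which nobody wants to deviate. This paper determines how well they can do so, which sensors they should use, and what ambiguity set they should hedge against.

\paragraph*{Literature review}
Wasserstein distributionally robust optimization~\cite{EK} hedges against a ball around the empirical distribution. In dimension $m\ge3$, a radius of order $N^{-1/m}$ makes the ball contain the true distribution with high confidence~\cite{FG}. With fully observed samples, a radius calibrated to the loss class avoids this curse of dimensionality~\cite{Gao}. Extensions of the Wasserstein framework to games include~\cite{PFG,WPG}.

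Our starting point is the work of Mandal and Mart\'inez~\cite{MM}, where agents hold partial observations of shared samples. They bound the Nash error of a DRoNE by a multiple of the Wasserstein radius, and propose distributed seeking dynamics. They assume that the stacked observation map is invertible and, in a transport sense, close to the identity. They leave the relaxation of invertibility for future work. The ambiguity sets of~\cite{BCM} similarly rely on detectability or observability, so that an observer can estimate each realization. The work~\cite{AP} asks when scalar projections suffice to certify a risk-based decision.

Recovering a distribution without recovering its samples is the subject of statistical tomography~\cite{JS,BR} and ensemble observability~\cite{ZWEA}. Bobkov and G\"otze~\cite{BG} bound the Wasserstein distance by a power of the largest distance between linear projections, and Niles-Weed and Shkrob~\cite{NWS} show that their exponent is optimal; see also~\cite{CFMW,Zig}. Estimation from one projection per sample, with directions that leave an angular gap, is treated in~\cite{RCW}. Circular and polynomial projections are used to define distances in~\cite{KNS}. Our question differs in that we optimize over the sensors as well as the estimator, and measure the quality of a decision.

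Our proofs use several known ideas. Bounding the information in a constrained observation by the trace of a matrix, also for interactive protocols, is due to Acharya, Canonne, Sun and Tyagi~\cite{ACT,ACST}. We bound this trace by a selection argument in the style of Yomdin's quantitative Sard theorem~\cite{YC}. Our estimator is a Calder\'on-type reproducing formula, and it exploits the smoothing effect of averages over spheres~\cite{Stein}.

\paragraph*{Contributions}
We remove the invertibility assumption and let the sensor settings vary between samples. Suppose that each sample yields $k$ exact scalar readings, so that $q=m-k\ge2$ dimensions are unobserved. For a finite game, we construct from randomly placed range sensors an ambiguity set whose DRoNE have Nash error $O(N^{-1/q})$. We prove that no semialgebraic sensor family and no protocol does better in the worst case. Thus each further reading of a sample removes exactly one dimension from the rate, until $N^{-1/2}$ is reached at $k=m-2$. The bounds also match in their dependence on the size of the game, with no logarithmic gap.

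We then show that ambiguity sets which cover the true distribution and ignore the game have optimal error $N^{-1/(m+q)}$, and that a Wasserstein ball attains it. For smooth, strongly monotone games, we give a rate-optimal distributed algorithm that stores no samples. Lastly, for $k=1$, we show that linear sensors steered independently of the game lose a full dimension.

Section~\ref{sec:prelim} collects known tools, and Section~\ref{sec:problem} states the problem and the main theorem. Section~\ref{sec:range} constructs the estimator, which Section~\ref{sec:ne} turns into equilibrium guarantees. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:dist} and~\ref{sec:linear} treat distributed seeking and linear sensors. Two proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and for cardinality, $\cH^j$ for $j$-dimensional Hausdorff measure, and $\hat f(\omega)=\int f(x)e^{-\ii\omega\cdot x}\dd x$. The norm $\|F\|_{C^j}$ is the largest supremum norm of a derivative of $F$ of order at most $j$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $m$ and on the sensor family.

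Let $\Xi=[-\frac12,\frac12]^m$. We denote by $\cM(\Xi)$ the set of Borel probability measures on $\Xi$, and by $\cL$ the set of $1$-Lipschitz functions on $\Xi$ that vanish at $0$.

\subsection{Concentration and information}
The Wasserstein distance is $d_{\mathsf W}(\PP,\QQ)=\sup_{f\in\cL}|\E_\PP f-\E_\QQ f|$. For $\delta\le1$, the set $\cL$ has a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-m})$ elements~\cite{KT}.

We use the Hoeffding, Bernstein, bounded differences and Pinsker inequalities~\cite{BLM}. If $\sigma$ is uniform on $\{\pm1\}^M$ and $B$ is positive semidefinite, then~\cite{HKZ} gives
\begin{equation}\label{eq:quad}
\Pr\{\sigma^\top B\sigma>2\operatorname{tr}B+3t\|B\|\}\le e^{-t},\qquad t>0.
\end{equation}
Let $I(\sigma;\Y)$ denote mutual information and $H$ the binary entropy, in nats. Suppose an event has probability $p$ under the joint law of $(\sigma,\Y)$, and at most $p'$ under the product of its marginals. Data processing then gives Fano's inequality
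\begin{equation}\label{eq:fano}
I(\sigma;\Y)\ge p\log(1/p')-H(p).
\end{equation}

\subsection{Semialgebraic geometry}
A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is, and a family $\{Z_\alpha\}$ is semialgebraic if $\{(\alpha,x):x\in Z_\alpha\}$ is. \emph{Definable} refers to the o-minimal structure $\R_{\mathrm{an},\exp}$~\cite{DM}. Definable functions include the semialgebraic ones and are closed under composition. We use four facts.
\begin{itemize}
\item[(G1)] Sets given by first-order formulas in semialgebraic data are semialgebraic. A semialgebraic set is a finite union of $C^1$ manifolds. A semialgebraic map does not increase dimension and is $C^1$ near almost every point. A semialgebraic family of nonempty sets has a semialgebraic selection~\cite{vdD}.
\item[(G2)] If $\{Z_\alpha\}$ is a semialgebraic family of sets of dimension at most $j$, then $\cH^j(Z_\alpha\cap X)\le Cr^j$ for every $\alpha$ and every cube $X$ of side $r$~\cite[Ch.~5]{YC}.
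\item[(G3)] For such a family, the set of $\alpha$ with $\cH^j(Z_\alpha)<\infty$ is definable, and $\alpha\mapsto\cH^j(Z_\alpha)$ is definable on it~\cite{CLR}.
\item[(G4)] A definable family of sets has finite Vapnik--Chervonenkis dimension~\cite[Ch.~5]{vdD}. Let $F(\alpha,x)$ be definable with values in $[0,1]$, and let $0<\tau\le\frac12$. The Vapnik--Chervonenkis theorem and the Sauer--Shelah lemma give the following, with $C$ depending on $F$.

(a) If $x$ ranges over $\Xi$, there are at most $C\tau^{-3}$ points on which the average of $F(\alpha,\cdot)$ is within $\tau$ of its integral, for every $\alpha$.

(b) Given any $L$ points, the parameters $\alpha$ split into at most $(L/\tau)^C$ classes. Within a class, the values of $F$ at each of these points differ by at most $\tau$.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

Agent $i\in\{1,\dots,n\}$ chooses $s_i\in\cS_i\subset\R^{n_i}$ and receives $U_i(s;\xi)$. Here $s\in\cS=\prod_i\cS_i$, and $\xi$ has an unknown distribution $\PP\in\cM(\Xi)$.

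\begin{sassum}\label{as:game}
Each $\cS_i$ is nonempty, convex and compact. Each $U_i$ is continuous, concave in $s_i$, and $1$-Lipschitz in $\xi$.
\end{sassum}

Up to scaling, these are the standing assumptions of~\cite{MM}. The \emph{stochastic game} has utilities $U_i^{\mathsf S}(s)=\E_\PP U_i(s;\xi)$. We call $s$ an \emph{$\eta$-NE} if $U_i^{\mathsf S}(s_i',s_{-i})\le U_i^{\mathsf S}(s)+\eta$ for all $i$ and $s_i'\in\cS_i$. Given nonempty ambiguity sets $\cA_i\subseteq\cM(\Xi)$, a \emph{DRoNE} is a Nash equilibrium for the utilities
\[
U_i^{\mathsf{DR}}(s)=\inf_{\QQ\in\cA_i}\E_\QQ U_i(s;\xi).
\]

\begin{defn}[Dictionary of a game]
A finite set $\cF\subset\cL$ is a \emph{$\delta$-dictionary} if every $U_i(s;\cdot)$ is within $\delta$, in the supremum norm, of a constant plus a convex combination of elements of $\cF$. We write $\fG_K$ for the class of games that have a $0$-dictionary with at most $K$ elements.
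\end{defn}

The mixed extension of a finite game with $K$ payoff entries belongs to $\fG_K$. If the utilities of a game are Lipschitz in $s$, then a net of $\cS$ gives a $(1/N)$-dictionary with $\log|\cF|=O(\log N)$.

\begin{assum}[Partial observations]\label{as:sensor}
There is a semialgebraic map $(\lambda,x)\mapsto h_\lambda(x)\in\R^k$ on $\Lambda\times\Xi$, with $1\le k\le m$ and $\Lambda$ a subset of a Euclidean space. The samples $\xi^1,\dots,\xi^N$ are i.i.d.\ with law $\PP$. Sample $t$ is seen only through $y_t=h_{\lambda_t}(\xi^t)$, for a known setting $\lambda_t\in\Lambda$. We put $q=m-k$.
\end{assum}

This covers linear and polynomial outputs, ranges, pinhole cameras, saturations and finite quantizers. If each agent has one scalar sensor, $k$ is the number of agents that share a sample. Some regularity of $h$ is needed for $k$ to matter, since there are measurable injections of $\Xi$ into $\R$.

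A \emph{protocol} chooses each $\lambda_t$ measurably from an independent random seed and the earlier readings. Its output is a measurable function of the transcript $\Y$, which consists of the seed and all readings. A protocol may depend on the game. Every distributed algorithm is a protocol, whatever its communication. For the upper bounds we use a rule that is neither adaptive nor dependent on the game.

\begin{assum}[Randomly placed range sensors]\label{as:range}
The setting is $\lambda=(a_1,\dots,a_k)\in(\R^m)^k$, and $h_\lambda(x)=(|x-a_1|,\dots,|x-a_k|)$. The positions $a_j$ are independent standard Gaussian vectors, drawn afresh for each sample.
\end{assum}

\paragraph*{Communication protocol:} For the upper bounds, the $k$ readings and positions of a sample are available to one agent. All other information travels over a fixed, strongly connected digraph.

\begin{prob}
Find the smallest $\eta$ for which an $\eta$-NE can be obtained with high confidence for every $\PP$. Find sensors and ambiguity sets whose DRoNE attain it, and decide whether a Wasserstein ball that covers $\PP$ suffices.
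\end{prob}

\begin{thm}[Optimal rates]\label{thm:main}
Let $q=m-k\ge2$, $K\ge2$ and $N\ge1$, and put
\[
R(N,K)=\min\Big\{\Big(\frac{\log K}{N}\Big)^{1/q},\ N^{-1/(m+q)}\Big\}.
\]
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:range}, every game in $\fG_K$ admits data-driven ambiguity sets for which a DRoNE exists. For every $\PP$, with probability at least $0.9$, these sets contain $\PP$ and every DRoNE is a $CR(N,K)$-NE.
\item[(ii)] For every sensor family in Assumption~\ref{as:sensor}, there is a game in $\fG_K$ for which no protocol returns a $cR(N,K)$-NE with probability at least $0.9$ for every $\PP$.
\item[(iii)] Consider protocols that do not depend on the game and return an ambiguity set containing $\PP$ with probability at least $0.9$, for every $\PP$. For every sensor family in Assumption~\ref{as:sensor}, their DRoNE have worst-case error at least $cN^{-1/(m+q)}$, already on $\fG_2$. Under Assumption~\ref{as:range}, a Wasserstein ball attains $CN^{-1/(m+q)}$ for all games.
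\end{enumerate}
\end{thm}

The upper bounds are proved in Section~\ref{sec:ne}, and the lower bounds in Section~\ref{sec:lower}.

\section{Estimating a Utility from Range Readings}\label{sec:range}

Our aim is to write a function as a superposition of radial functions with different centers. We need to control the square integral of the superposition at every point, because $\PP$ may be singular.

Let $d\ge3$. Fix a nonzero, smooth, radial function $\rho:\R^d\to[0,1]$ supported in $\{\frac12\le|z|\le1\}$, and write $\rho(r)$ for its value at radius $r$. Put
\[
\varphi_u(z)=\rho(z)e^{\ii u|z|^2},\qquad u>0.
\]
The next result is proved in the Appendix.

\begin{lem}[Reproducing formula]\label{lem:rep}
There is a finite, rotation-invariant complex measure $\mu$ on $\R^d$ such that, for every bounded uniformly continuous $F$ and every $x$,
\[
\lim_{L\to\infty}\int_0^L u^{d-1}(\varphi_u*\bar\varphi_u*\mu*F)(x)\dd u=F(x).
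\]
\end{lem}

The variance of our estimator rests on the following bound. Any $b\in C_c^\infty(0,\infty)$ can be written as $b(u)=\int_\R\tilde b(\tau)u^{\ii\tau}\dd\tau$, by Fourier inversion in $\log u$. Put $[b]=\|\tilde b\|_{L^1}$. This quantity is unchanged by translations and dilations of $\log u$.

\begin{lem}[Spheres through a point]\label{lem:L2}
Let $A\in C_c^\infty(\R^d)$ be supported in the closed unit ball, $g$ be bounded and measurable, $b\in C_c^\infty(0,\infty)$, and $x\in\R^d$. Then
\[
W(a)=\int_0^\infty\!\!\int_{\R^d}u^{(d-1)/2}\,b(u)\,g(y)\,A(y-a)\,e^{\ii u(|x-a|^2-|y-a|^2)}\dd y\dd u
\]
satisfies $\|W\|_{L^2(\{|a-x|\le1\})}\le C_A\,[b]\,\|g\|_\infty$.
\end{lem}

\begin{proof}
Translate so that $x=0$. The phase becomes $u(2a\cdot y-|y|^2)$. Only $|y|\le2$ contributes, so we may assume that $g$ vanishes elsewhere. Write $A(y-a)=(2\pi)^{-d}\int\hat A(\omega)e^{\ii\omega\cdot y}e^{-\ii\omega\cdot a}\dd\omega$, and absorb $e^{\ii\omega\cdot y}$ into $g$. By Minkowski's inequality, it suffices to prove the bound with $A$ replaced by $1$.

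The substitution $z=uy$ then gives $W(a)=\int e^{2\ii a\cdot z}\Phi(z)\dd z$, where
\[
\Phi(z)=\int_0^\infty u^{-(d+1)/2}\,b(u)\,g(z/u)\,e^{-\ii|z|^2/u}\dd u.
\]
Put $z=r\vartheta$ with $|\vartheta|=1$, and substitute $t=r/u$. We obtain
\begin{align*}
r^{(d-1)/2}\Phi(r\vartheta)&=\int_0^2t^{(d-3)/2}\,b(r/t)\,g(t\vartheta)\,e^{-\ii rt}\dd t\\
&=\int_\R\tilde b(\tau)\,r^{\ii\tau}\int_0^2t^{(d-3)/2-\ii\tau}g(t\vartheta)\,e^{-\ii rt}\dd t\dd\tau.
\end{align*}
The inner integral is a one-dimensional Fourier transform evaluated at $r$. By Minkowski's inequality and Plancherel's theorem,
\[
\int_0^\infty|\Phi(r\vartheta)|^2r^{d-1}\dd r\le2\pi[b]^2\|g\|_\infty^2\int_0^2t^{d-3}\dd t.
\]
The last integral is finite since $d\ge3$. Integrating over $\vartheta$ and applying Plancherel's theorem in $\R^d$ proves the claim.
\end{proof}

For a real function $F$ with bounded derivatives of all orders, define
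\begin{equation}\label{eq:psi}
\psi_F(a,r)=\rho(r)\operatorname{Re}\int_0^\infty u^{d-1}e^{\ii ur^2}(\bar\varphi_u*\mu*F)(a)\dd u.
\end{equation}

\begin{prop}[Superposition of radial functions]\label{prop:radial}
The integral~\eqref{eq:psi} converges absolutely. For every $x\in\R^d$ and $\eps\in(0,1]$,
\begin{align}
\int\psi_F(a,|x-a|)\dd a&=F(x),\label{eq:mean}\\
\int\psi_F(a,|x-a|)^2\dd a&\le C\eps^{3-d}\big(\|F\|_{C^1}+\eps^{d-1}\|F\|_{C^d}\big)^2.\label{eq:second}
\end{align}
\end{prop}

\begin{proof}
Put $G=\mu*F$, so that $\|G\|_{C^j}\le C\|F\|_{C^j}$. On the support of $\rho$ we have
\[
e^{-\ii u|z|^2}=\frac{\ii}{2u}\,\frac{z}{|z|^2}\cdot\nabla e^{-\ii u|z|^2}.
\]
Integrating by parts $j$ times gives
\begin{equation}\label{eq:parts}
(\bar\varphi_u*G)(a)=u^{-j}\sum_{|\alpha|\le j}\int\partial^\alpha G(y)\,A_{j,\alpha}(y-a)\,e^{-\ii u|y-a|^2}\dd y,
\end{equation}
with fixed smooth functions $A_{j,\alpha}$ supported in the closed unit ball. The cases $j=0$ and $j=d+1$ give absolute convergence, uniformly in $a$. Fubini's theorem and Lemma~\ref{lem:rep} then give~\eqref{eq:mean}.

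For $\chi\in C_c^\infty(0,\infty)$, let $\Psi_\chi(a)$ be $\psi_F(a,|x-a|)$ with the factor $\chi(u)$ inserted in~\eqref{eq:psi}. By~\eqref{eq:parts} and Lemma~\ref{lem:L2},
\begin{equation}\label{eq:piece}
\|\Psi_\chi\|_{L^2}\le C_j\,\big[u^{(d-1)/2-j}\chi(u)\big]\,\|F\|_{C^j}.
\end{equation}

Suppose $d=3$. Take $j=1$ and $\chi(u)=\chi_0((\log u)/L)$, where $\chi_0\in C_c^\infty(\R)$ and $\chi_0(0)=1$. The right side of~\eqref{eq:piece} does not depend on $L$. Letting $L\to\infty$, dominated convergence in $u$ and Fatou's lemma in $a$ give~\eqref{eq:second}.

Suppose $d>3$. Take a partition of unity $\sum_{L\in2^{\mathbb Z}}\chi_1(u/L)=1$ with $\chi_1\in C_c^\infty(0,\infty)$. Note that $[u^p\chi_1(u/L)]=C_pL^p$. Use~\eqref{eq:piece} with $j=1$ for $L\le1/\eps$, and with $j=d$ otherwise. The $L^2$ norm is then at most
\[
C\|F\|_{C^1}\sum_{L\le1/\eps}L^{(d-3)/2}+C\|F\|_{C^d}\sum_{L>1/\eps}L^{-(d+1)/2}.
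\]
Summing the two geometric series gives~\eqref{eq:second}.
\end{proof}

We now pass from one distance in dimension $q+1$ to $k$ distances in dimension $m$.

\begin{prop}[Single-sample estimator]\label{prop:est}
Suppose Assumption~\ref{as:range} holds and $q\ge2$. For $f\in\cL$ and $\eps\in(0,1]$, there is a function $Z_{f,\eps}(\lambda,y)$ such that, for every $x\in\Xi$,
\begin{equation}\label{eq:est}
\big|\E_\lambda Z_{f,\eps}(\lambda,h_\lambda(x))-f(x)\big|\le\eps,\qquad
\E_\lambda Z_{f,\eps}(\lambda,h_\lambda(x))^2\le C_1\eps^{2-q}.
\end{equation}
The constant $C_1$ depends only on $m$.
\end{prop}

\begin{proof}
Extend $f$ to $\R^m$ by composing it with the projection onto $\Xi$, and mollify at scale $\eps$. The result $f_\eps$ satisfies $|f_\eps-f|\le\eps$ and $\|f_\eps\|_{C^j}\le C_j\eps^{1-j}$ for $j\ge1$.

Let $V$ be the span of the differences $a_j-a_1$, and let $E=V^\perp$. Almost surely, $E$ has dimension $d=q+1$. Write $x=x_V+x_E$. All the $a_j$ have the same projection $a$ onto $E$. The identities
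\[
|x-a_j|^2-|x-a_1|^2=|a_j|^2-|a_1|^2-2x\cdot(a_j-a_1)
\]
show that the readings determine $x_V$. By Pythagoras' theorem, they also determine $|x_E-a|$.

The mean of the $a_j$ is independent of their differences. Given the differences, $a$ therefore has the centered Gaussian density $p$ on $E$ with covariance $I/k$. Let $F=f_\eps(x_V+\cdot)$ on $E$, and set
\[
Z_{f,\eps}=\psi_F(a,|x_E-a|)/p(a).
\]
Formula~\eqref{eq:psi} is rotation invariant, so it makes sense on $E$. By~\eqref{eq:mean}, the conditional mean of $Z_{f,\eps}$ is $f_\eps(x)$. The numerator vanishes unless $|a|\le1+\sqrt m$, where $p(a)\ge c$. Hence~\eqref{eq:second} bounds the conditional second moment by $C\eps^{3-d}=C\eps^{2-q}$.
\end{proof}

\section{On the Equilibria of the Robust Game}\label{sec:ne}

The estimator uses signed weights, so applying it directly to $U_i$ need not preserve concavity in $s_i$. We instead use it to constrain an ambiguity set, which keeps the game concave.

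Let $\cF$ be a $\delta$-dictionary with at most $K$ elements, known to the agents. Fix $\theta\in(0,1)$ with $N\ge\log(2K/\theta)$, and put
\[
w=\frac{\log(2K/\theta)}N,\quad\eps=w^{1/q},\quad v=C_1\eps^{2-q},\quad B=\sqrt{v/w},\quad\zeta=(1+4\sqrt{C_1})\,\eps.
\]
For $f\in\cF$, let $T(f)$ be the average of the $N$ values $Z_{f,\eps}(\lambda_t,y_t)$, each clipped to $[-B,B]$. Such truncation is standard under a second-moment bound~\cite{BCL}. Agent $i$ holds any numbers $T_i(f)$ with $|T_i(f)-T(f)|\le\zeta$, and uses
\begin{equation}\label{eq:amb}
\cA_i=\big\{\QQ\in\cM(\Xi)\ :\ |\E_\QQ f-T_i(f)|\le2\zeta\ \text{ for all }f\in\cF\big\}.
\end{equation}
If this set is empty, it is replaced by $\cM(\Xi)$.

\begin{thm}[Every DRoNE is an approximate NE]\label{thm:upper}
Suppose Assumption~\ref{as:range} holds and $q\ge2$. A DRoNE exists for the sets~\eqref{eq:amb}. Put
\[
\eta=4\zeta+2\delta=C\Big(\frac{\log(2K/\theta)}N\Big)^{1/q}+2\delta.
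\]
For every $\PP$, with probability at least $1-\theta$, each $\cA_i$ contains $\PP$,
\begin{equation}\label{eq:sandwich}
U_i^{\mathsf S}(s)-\eta\le U_i^{\mathsf{DR}}(s)\le U_i^{\mathsf S}(s)\qquad\text{for all $i$ and $s$},
\end{equation}
and every DRoNE is an $\eta$-NE.
\end{thm}

\begin{proof}
The functions $s\mapsto\E_\QQ U_i(s;\xi)$ are concave in $s_i$. They share a modulus of continuity, since $U_i$ is uniformly continuous. Thus $U_i^{\mathsf{DR}}$ is continuous and concave in $s_i$, and a DRoNE exists by~\cite[Thm.~1]{Rosen}.

Clipping changes the mean of $Z_{f,\eps}$ by at most $v/B=\sqrt{vw}$. By Bernstein's inequality,
\[
|T(f)-\E T(f)|\le\sqrt{2vw}+\tfrac43Bw\le3\sqrt{vw}
\]
with probability at least $1-2e^{-Nw}=1-\theta/K$. Note that $\sqrt{vw}=\sqrt{C_1}\,\eps$. By~\eqref{eq:est} and a union bound, $|T(f)-\E_\PP f|\le\zeta$ for all $f\in\cF$, with probability at least $1-\theta$.

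On this event, $\PP\in\cA_i$, and $|\E_\QQ f-\E_\PP f|\le4\zeta$ for all $\QQ\in\cA_i$ and $f\in\cF$. The definition of a dictionary gives~\eqref{eq:sandwich}. If $s$ is a DRoNE and $s_i'\in\cS_i$, then
\[
U_i^{\mathsf S}(s)\ge U_i^{\mathsf{DR}}(s)\ge U_i^{\mathsf{DR}}(s_i',s_{-i})\ge U_i^{\mathsf S}(s_i',s_{-i})-\eta.\qedhere
\]
\end{proof}

\begin{cor}[A Wasserstein ball without observability]\label{cor:ball}
Suppose Assumption~\ref{as:range} holds, $q\ge2$ and $\theta\in(0,1)$. There is an estimator $\hat\PP$, independent of the game, such that for every $\PP$, with probability at least $1-\theta$,
\[
d_{\mathsf W}(\hat\PP,\PP)\le r_N:=CN^{-1/(m+q)}+C\Big(\frac{\log(2/\theta)}N\Big)^{1/q}.
\]
On this event, in every game, every DRoNE for the ball of radius $r_N$ around $\hat\PP$ is a $2r_N$-NE.
\end{cor}

\begin{proof}
Let $\cF$ be a $\delta$-net of $\cL$ with $\delta=N^{-1/(m+q)}$ and $\log|\cF|\le C\delta^{-m}=CN\delta^q$. If $w>1$, the claim follows from $d_{\mathsf W}\le\sqrt m$. Otherwise, select $\hat\PP\in\cA_1$. The preceding proof gives $d_{\mathsf W}(\hat\PP,\PP)\le4\zeta+2\delta\le r_N$. The ball then contains $\PP$ and has diameter at most $2r_N$, so~\eqref{eq:sandwich} holds with $\eta=2r_N$.
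\end{proof}

Taking $\theta=0.1$ and the better of these two constructions proves Theorem~\ref{thm:main}(i). In the excluded case $N<\log(20K)$, we have $R(N,K)\ge cN^{-1/(m+q)}$, so the corollary suffices. The corollary also gives the upper bound in Theorem~\ref{thm:main}(iii).

\begin{rem}[On communication]
The statistic $T(f)$ is a sum of terms that are each known to one agent, and $B/\zeta=O(N)$. Push-sum averaging converges geometrically on a strongly connected digraph~\cite{NO}. Hence $O(\log N)$ rounds, with $K+1$ numbers per message, give the required $T_i(f)$. The constant depends on the graph.
\end{rem}

\begin{rem}[On the case $k\ge m-1$]
Append zero coordinates to $\xi$ until its dimension is $k+2$, and simulate the extra Gaussian coordinates of the positions. The new distances can be computed from the old ones. Thus Proposition~\ref{prop:est} and Theorem~\ref{thm:upper} hold with $2$ in place of $q$. The rate $N^{-1/2}$ cannot be improved even with full observation, as deciding the sign of a mean shows. For fixed $K$, the optimal rate is therefore $N^{-1/\max\{2,\,m-k\}}$ for all $1\le k\le m$.
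\end{rem}

\section{On the Limits of Partial Observations}\label{sec:lower}

Fix a sensor family as in Assumption~\ref{as:sensor}. For a bounded function $g$ and $x$ uniform on $\Xi$, put
\[
D_\lambda(g)=\E\big[\E[g(x)\mid h_\lambda(x)]^2\big].
\]
Let $\PP$ and $\PP'$ have densities $1+g/2$ and $1+g'/2$, with $|g|,|g'|\le1$. The $\chi^2$-divergence between the laws of a reading is at most $D_\lambda(g-g')/2$. By the chain rule, the laws of the transcript of any protocol satisfy
\begin{equation}\label{eq:chain}
\KL(\PP^{\Y}\,\|\,\PP'^{\Y})\le\frac12\sum_{t=1}^N\E_\PP\,D_{\lambda_t}(g-g').
\end{equation}

\paragraph*{The hard instances:}
Let $1/\eps$ be an even integer. Divide $\Xi$ into cubic cells of side $\eps$, and group them into $M=\eps^{-m}/2$ pairs $(X_j,X_j')$. Let $\Gamma$ be the union of the cell boundaries. For $\sigma\in\{\pm1\}^M$, put
\[
e_j=\mathbf 1_{X_j}-\mathbf 1_{X_j'},\quad g_\sigma=\sum_j\sigma_je_j,\quad\PP_\sigma=(1+g_\sigma/2)\dd x,\quad f_\sigma=g_\sigma\operatorname{dist}(\cdot,\Gamma).
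\]
Then $f_\sigma\in\cL$. The mean of $\operatorname{dist}(\cdot,\Gamma)$ over a cell is $\eps/(2m+2)$, so
\begin{equation}\label{eq:inner}
\E_{\PP_\sigma}f_\tau=\gamma\,\frac{\sigma\cdot\tau}M,\qquad\gamma=\frac{\eps}{4(m+1)}.
\end{equation}

\paragraph*{Reduction to regular sensors:}
Enlarge the family to include the maps $h_\lambda(x)+t(x_1,\dots,x_k)$, $t\in\R$. Call a setting \emph{regular} if its Jacobian $J=\det(Dh\,Dh^\top)^{1/2}$ is positive almost everywhere. For fixed $\lambda$ and almost every $x$, the leading $k\times k$ minor of the derivative is a monic polynomial in $t$. By Fubini's theorem, almost every $t$ gives a regular setting. Hence each $h_\lambda$ is a pointwise limit of regular maps. Moreover,
\[
D_\lambda(g)=\sup_{\psi\in C_b(\R^k)}\int_\Xi\big(2g\,\psi(h_\lambda)-\psi(h_\lambda)^2\big)\dd x
\]
is lower semicontinuous under such limits. It therefore suffices to prove the next two lemmas for the regular settings of the enlarged family, which we again denote by $\lambda$.

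\begin{lem}[Total information in one observation]\label{lem:trace}
For every $\lambda$, $\sum_{j=1}^MD_\lambda(e_j)\le C\eps^q$.
\end{lem}

\begin{proof}
Let $\lambda$ be regular. Let $\Omega$ be the set of interior points of $\Xi$ near which $h_\lambda$ is $C^1$ with $J>0$. It has full measure. The fibers $\Omega_y=\Omega\cap h_\lambda^{-1}(y)$ are empty or $q$-dimensional manifolds, and form a semialgebraic family in $(\lambda,y)$. By the coarea formula, the image under $h_\lambda$ of Lebesgue measure on a cube $X\subseteq\Xi$ has density
\begin{equation}\label{eq:coarea}
\nu_X(y)=\int_{\Omega_y\cap X}J^{-1}\dd\cH^q.
\end{equation}
Thus $\E[\mathbf 1_X\mid h_\lambda]=(\nu_X/\nu_\Xi)\circ h_\lambda$. For $y\in h_\lambda(\Omega)$, put $\phi(y)=\sup_{\Omega_y}J^{-1}\in(0,\infty]$. By (G2), $\nu_X\le C\eps^q\phi$ for every cell $X$. Since $(p-p')^2\le p^2+p'^2$ for $p,p'\ge0$,
\[
\sum_jD_\lambda(e_j)\le\sum_X\int\frac{\nu_X^2}{\nu_\Xi}\dd y\le\int\max_X\nu_X\dd y\le C\eps^q\int_{h_\lambda(\Omega)}\phi\dd y.
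\]
It remains to bound the last integral uniformly in $\lambda$.

For $L>0$, use (G1) to select a point $x(y)\in\Omega_y$ with $2/J(x(y))\ge\min\{\phi(y),L\}$, semialgebraically in $(\lambda,L,y)$. The sets $\Sigma=\{x(y):y\in h_\lambda(\Omega)\}$ form a semialgebraic family of subsets of $\Xi$ of dimension at most $k$. By (G2), $\cH^k(\Sigma)\le C$, uniformly in $\lambda$ and $L$.

The map $h_\lambda$ sends $\Sigma$ bijectively onto $h_\lambda(\Omega)$. Its Jacobian $J_\Sigma$ along $\Sigma$ is at most $J$, by the Cauchy--Binet formula. The area formula gives
\[
\int_{h_\lambda(\Omega)}\min\{\phi,L\}\dd y\le2\int_{h_\lambda(\Omega)}\frac{\dd y}{J(x(y))}=2\int_\Sigma\frac{J_\Sigma}J\dd\cH^k\le2\cH^k(\Sigma)\le C.
\]
Letting $L\to\infty$ finishes the proof.
\end{proof}

Lemma~\ref{lem:trace} says that each setting is uninformative about $g_\sigma$ on average over $\sigma$. A protocol that knows the game could, however, tune its sensors to $\sigma$. The next lemma rules this out, and is proved in the Appendix.

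\begin{lem}[Patterns that are hard for all settings]\label{lem:unif}
At least half of the vectors $\sigma\in\{\pm1\}^M$ satisfy $\sup_\lambda D_\lambda(g_\sigma)\le C\eps^q$.
\end{lem}

We call these vectors \emph{hard}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $c_1\in(0,1)$ be a small constant, and let $1/\eps$ be the least even integer not below $1/(c_1R(N,K))$. Then $\eps\ge c_1R(N,K)/3$ and
\begin{equation}\label{eq:budget}
N\eps^q\le c_1\min\{\log K,\,2M\}.
\end{equation}
For small $c_1$ we also have $M\ge12$.

Take a maximal set of hard vectors with pairwise inner products at most $M/2$. By Hoeffding's inequality, each member excludes at most a fraction $e^{-M/8}$ of $\{\pm1\}^M$. The set thus has at least $e^{M/8}/2\ge e^{M/16}$ elements. Keep a subset $\Theta$ of size $K'=\min\{K,\lceil e^{M/16}\rceil\}\ge2$.

Let agent $1$ choose a probability vector $s_1$ on $\Theta$, let every other agent have a single strategy, and let all utilities equal $\sum_{\tau\in\Theta}s_{1,\tau}f_\tau(\xi)$. This game is in $\fG_K$. Under $\PP_\sigma$ with $\sigma\in\Theta$, equation~\eqref{eq:inner} shows that agent $1$ can gain at least $\gamma(1-s_{1,\sigma})/2$ by deviating. A $(\gamma/5)$-NE therefore has $s_{1,\sigma}\ge3/5$, which identifies $\sigma$.

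Suppose a protocol returns such a profile with probability at least $0.9$ under each $\PP_\sigma$. For $\sigma$ uniform on $\Theta$, inequality~\eqref{eq:fano} gives
\[
I(\sigma;\Y)\ge0.9\log K'-H(0.9)\ge0.4\log K'\ge0.4\min\{\log K,\,M/16\}.
\]
On the other hand, $I(\sigma;\Y)$ is at most the largest divergence from $\PP_\sigma^\Y$ to the transcript law under the uniform distribution. By~\eqref{eq:chain} and Lemma~\ref{lem:unif}, this is at most $CN\eps^q$. For small $c_1$, the two bounds contradict~\eqref{eq:budget}.
\end{proof}

We turn to Theorem~\ref{thm:main}(iii). The next statement places no restriction on the shape of the ambiguity set.

\begin{thm}[The cost of ignoring the game]\label{thm:blind}
Suppose Assumption~\ref{as:sensor} holds, with any $1\le k\le m$. Let a protocol that does not depend on the game return a set $\cA$, with $\Pr\{\PP\in\cA\}\ge0.9$ for every $\PP$. Then there are a game in $\fG_2$ and a distribution $\PP$ such that, with probability at least $1/2$, the DRoNE for $\cA$ is unique and is not a $cN^{-1/(2m-k)}$-NE.
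\end{thm}

\begin{proof}
Let $\sigma$ be uniform on $\{\pm1\}^M$, and draw the samples from $\PP_\sigma$. Write $\sigma^j$ for $\sigma$ with entry $j$ flipped. Independence of the entries, convexity of the divergence, inequality~\eqref{eq:chain} and Lemma~\ref{lem:trace} give
\[
I(\sigma;\Y)\le\sum_jI(\sigma_j;\Y\mid\sigma_{-j})\le\frac12\sum_j\E\,\KL(\PP_\sigma^\Y\,\|\,\PP_{\sigma^j}^\Y)\le\sum_t\E\sum_jD_{\lambda_t}(e_j)\le CN\eps^q.
\]
Choose $\eps$ of order $N^{-1/(m+q)}$, small enough that $I(\sigma;\Y)\le M/400$ and $M\ge300$.

Let $S=\{\sigma':\PP_{\sigma'}\in\cA\}$, and call $S$ large if $|S|\ge2^Me^{-M/20}$. Consider the event that $\sigma\in S$ and $S$ is not large. It has probability at most $e^{-M/20}$ if $\sigma$ and $\Y$ are made independent. By~\eqref{eq:fano}, its actual probability is at most $20(M/400+\log2)/M\le0.1$. Hence $S$ is large with probability at least $0.8$.

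Let $\tau$ be uniform on $\{\pm1\}^M$ and independent of $(\sigma,\Y)$. Fix a large $S$, and let $\Delta$ be the Hamming distance from $-\tau$ to $S$. The bounded differences inequality gives
\[
e^{-M/20}\le\Pr\{\Delta=0\}\le e^{-2(\E\Delta)^2/M},
\]
so $\E\Delta\le0.16M$. The same inequality then gives $\Pr\{\Delta>M/4\}\le0.1$. Also, $\Pr\{\sigma\cdot\tau<-M/8\}\le e^{-M/128}\le0.1$. By~\eqref{eq:inner}, with probability at least $0.6$,
\[
\inf_{\QQ\in\cA}\E_\QQ f_\tau\le-\gamma/2\qquad\text{and}\qquad\E_{\PP_\sigma}f_\tau\ge-\gamma/8.
\]
Fix $\sigma$ and $\tau$ for which the conditional probability of this event is at least $0.6$.

Let $\cS_1=[0,1]$, let the other agents have a single strategy, and let all utilities equal $s_1(f_\tau(\xi)+\gamma/4)$. The set $\{0,f_\tau\}$ is a $0$-dictionary. On the event above, the robust utility has negative slope, so the only DRoNE has $s_1=0$. Under $\PP_\sigma$, agent $1$ gains at least $\gamma/8$ by moving to $s_1=1$.
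\end{proof}

\begin{rem}[On the scope of the lower bounds]
The hard distributions have densities between $1/2$ and $3/2$, so they meet the distributional assumptions of~\cite{MM}. The bounds persist when the readings pass through a known noise channel, since a protocol can simulate it. For $k=m\ge3$, Theorem~\ref{thm:blind} shows that the order $N^{-1/m}$ in~\cite{MM} cannot be improved by any game-independent set that covers $\PP$.
\end{rem}

\section{Distributed Equilibrium Seeking}\label{sec:dist}

Theorem~\ref{thm:upper} applies to every DRoNE, but does not compute one. Under monotonicity, the estimator can be used directly in a gradient play. The analysis follows standard stochastic approximation~\cite{NJLS}.

\begin{assum}[Smoothness and strong monotonicity]\label{as:mono}
The map $G(s;\xi)=(\nabla_{s_i}U_i(s;\xi))_{i=1}^n$ exists, is bounded by $L$, and is $L$-Lipschitz on $\cS\times\Xi$. For some $\beta>0$, its mean $G_\PP$ satisfies $(G_\PP(s)-G_\PP(s'))\cdot(s-s')\le-\beta|s-s'|^2$ on $\cS$.
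\end{assum}

The stochastic game then has a unique Nash equilibrium $s^\star$. Set $\eps=N^{-1/q}$. In each round $t=1,\dots,N$, agent $i$ receives $k$ range readings of its own fresh sample, as in Assumption~\ref{as:range}, and does the following.
\begin{enumerate}
\item It forms the profile $\hat s^i(t)\in\cS$ of the most recent strategies it has heard of. Unknown entries are arbitrary.
\item For each component $f$ of $\nabla_{s_i}U_i(\hat s^i(t);\cdot)$, it evaluates $f(0)+LZ_{(f-f(0))/L,\,\eps}$ on its readings. These values form the vector $z_i(t)$.
\item It projects onto its strategy set,
\[
s_i(t+1)=\Pi_{\cS_i}\big(s_i(t)+\alpha_tz_i(t)\big),\qquad\alpha_t=\frac2{\beta(t+1)},
\]
and sends its time-stamped table of strategies to its out-neighbors.
\end{enumerate}

\begin{thm}[Rate-optimal distributed seeking]\label{thm:seek}
Suppose $q\ge2$ and Assumption~\ref{as:mono} holds. From every initial profile in $\cS$,
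\[
\E|s(N+1)-s^\star|^2\le CN^{-2/q},
\]
where $C$ depends on $m$, $L$, $\beta$, $\cS$ and the graph. For fixed $n$, no protocol with sensors as in Assumption~\ref{as:sensor} achieves a smaller order uniformly over all such games and distributions with $L=2$ and $\beta=1$.
\end{thm}

\begin{proof}
Put $v=\eps^{2-q}\ge1$. By~\eqref{eq:est}, $\E|z(t)|^2\le Cv$. Relayed strategies are at most $n$ rounds old, and each step has length at most $\alpha_t|z(t)|$. Hence $\E|\hat s^i(t)-s(t)|^2\le Cv/t^2$. For $t\le2n$ this follows from boundedness of $\cS$.

Given the past, the mean of $z(t)$ is thus $G_\PP(s(t))+b_t$, where $\E|b_t|^2\le C(\eps^2+v/t^2)$. The equilibrium condition and strong monotonicity give $G_\PP(s)\cdot(s-s^\star)\le-\beta|s-s^\star|^2$. Put $V_t=\E|s(t)-s^\star|^2$. Nonexpansiveness of the projection and Young's inequality give
\[
V_{t+1}\le(1-\beta\alpha_t)V_t+\frac{\alpha_t}\beta\E|b_t|^2+C\alpha_t^2v.
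\]
Therefore $t(t+1)V_{t+1}\le(t-1)tV_t+C(t\eps^2+v)$. Summing over $t$ yields $V_{N+1}\le C(\eps^2+v/N)\le CN^{-2/q}$.

For the lower bound, use the instances of Section~\ref{sec:lower} with cell size $\eps$ a small multiple of $(nN)^{-1/q}$, and fix a hard $\sigma$. Let $U_1=s_1f_\sigma(\xi)-s_1^2/2$ on $[-1,1]$, and give the other agents a single strategy and zero utility. The equilibrium under $\PP_{\pm\sigma}$ is $s_1=\pm\gamma$. By~\eqref{eq:chain} and Pinsker's inequality, the two transcript laws are within $1/2$ in total variation. Under one of them, the error is at least $\gamma$ with probability at least $1/4$.
\end{proof}

\section{When Sensors are Linear}\label{sec:linear}

For $k=1$ and fixed $K$, range sensors give the rate $N^{-1/(m-1)}$. We now show that the usual linear output model is worse.

\begin{thm}[Linear sensors lose one dimension]\label{thm:linear}
Let $m\ge3$, $k=1$, and $h_\lambda(x)=\lambda\cdot x$ with $|\lambda|=1$.
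\begin{enumerate}
\item[(i)] With independent uniform directions, Proposition~\ref{prop:est} and Theorem~\ref{thm:upper} hold with $m$ in place of $q$.
\item[(ii)] Fix any rule for choosing the directions, possibly adaptive, that does not depend on the game. There is a game in $\fG_2$ for which no output rule returns a $cN^{-1/m}$-NE with probability at least $0.9$ for every $\PP$.
\end{enumerate}
\end{thm}

Part (i) uses the Fourier argument of~\cite{BG}. The perturbation in part (ii) oscillates across hyperplanes through one point, in the spirit of the example in~\cite{NWS}. We hide its projections under mass placed near that point.

\begin{proof}
(i) Let $F$ be a $C$-Lipschitz extension of $f$ supported in a fixed ball, mollified at scale $\eps$ so that $|F-f|\le\eps$ on $\Xi$. By Fourier inversion in polar coordinates, for a suitable $c_m$,
\[
Z(\lambda,y)=c_m\operatorname{Re}\int_0^\infty\hat F(u\lambda)e^{\ii uy}u^{m-1}\dd u
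\]
satisfies $\E_\lambda Z(\lambda,\lambda\cdot x)=F(x)$. The Cauchy--Schwarz inequality gives
\[
\E_\lambda Z(\lambda,\lambda\cdot x)^2\le C\int_0^\infty\frac{u^{m-3}\dd u}{(1+\eps u)^m}\int|\hat F(\omega)|^2|\omega|^2(1+\eps|\omega|)^m\dd\omega\le C\eps^{2-m}.
\]
The last integral is bounded by Plancherel's theorem and the rapid decay of the transform of the mollifier. The proof of Theorem~\ref{thm:upper} uses only~\eqref{eq:est}, so it applies unchanged.

(ii) Let $\eps=2^{-l}$ be small. Fix a nonzero smooth $\chi$ with values in $[0,1]$, even in $x_1$, and supported in $\{|x|\le\frac14,\ x_2\ge\frac18\}$. Put
\[
g(x)=\chi(x)\sin\frac{x_1}{\eps x_2}.
\]
Then $g$ is odd in $x_1$, $\int g^2\ge c$, and $f=c\,\eps g\in\cL$. The phase is homogeneous of degree zero. Hence $\tilde g=\operatorname{div}(xg)=\operatorname{div}(x\chi)\sin(x_1/(\eps x_2))$ is bounded uniformly in $\eps$.

Let $g_\lambda$ be the density of the image of $g\dd x$ under $h_\lambda$. Its Fourier transform is $u\mapsto\hat g(u\lambda)$, and $u\,\partial_u\hat g(u\lambda)=-\hat{\tilde g}(u\lambda)$. For $|\omega|\le1/\eps$, integration by parts in $x_1$ shows that $\hat g$ and $\nabla\hat g$ are $O(\eps^p)$ for every $p$. For uniform $\lambda$, Plancherel's theorem and polar coordinates give
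\begin{equation}\label{eq:weighted}
\E_\lambda\int(\eps^2+y^2)g_\lambda(y)^2\dd y\le C\eps^{m+1}+C\int_{|\omega|>1/\eps}\eps^2\big(|\hat g|^2+|\hat{\tilde g}|^2\big)|\omega|^{1-m}\dd\omega\le C\eps^{m+1}.
\end{equation}

Let $\PP_0$ be a mixture of uniform distributions on balls centered at $0$. Give weight $\frac12$ to the radius $\frac12$, and spread the rest over the radii $2^{-j}$, $1\le j\le l$, in proportion to $2^j$. A dyadic radius $r\in[\eps,\frac12]$ has weight at least $\eps/(4r)$. It contributes at least $c\eps/r^2$ to the projected density on $|y|\le r/2$. Thus every projection of $\PP_0$ has density at least $c\eps/(\eps^2+y^2)$ on $|y|\le\frac14$.

For a rotation $O$, put $\PP_O=\PP_0+\frac14(g\circ O)\dd x$. This is a probability measure with $\PP_O\ge\PP_0/2$. Bounding each divergence by the $\chi^2$-divergence, the chain rule gives
\[
\KL(\PP_0^\Y\,\|\,\PP_O^\Y)\le\frac C\eps\sum_{t=1}^N\E_{\PP_0}\int(\eps^2+y^2)\,g_{O\lambda_t}(y)^2\dd y.
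\]
Under $\PP_0$, the law of $\lambda_t$ does not depend on $O$. By~\eqref{eq:weighted}, the average over uniform $O$ is at most $CN\eps^m$. Take $\eps$ to be a small multiple of $N^{-1/m}$. For some $O$, the two transcript laws are then within $1/2$ in total variation.

We have $\E_{\PP_0}f\circ O=0$ and $\gamma':=\E_{\PP_O}f\circ O\ge c\eps$. Consider the common utility $s_1(f(O\xi)-\gamma'/2)$ with $s_1\in[0,1]$. A $(\gamma'/5)$-NE has $s_1\le2/5$ under $\PP_0$, and $s_1\ge3/5$ under $\PP_O$. Succeeding with probability $0.9$ in both cases would require total variation at least $0.8$.
\end{proof}

\section{Conclusion}

Agents do not need to reconstruct any sample in order to reach an approximate equilibrium. For Lipschitz utilities, a dictionary of fixed size and $q\ge2$ unobserved dimensions, the optimal error over semialgebraic sensors is $N^{-1/q}$. Range sensors and an ambiguity set adapted to the game attain it. A game-independent set that covers the distribution can attain only $N^{-1/(m+q)}$. Our upper bounds assume exact readings, and their constants grow with $m$. The effect of sensor noise remains open, as does the optimal rate for linear sensors when $k\ge2$ or when the directions are tuned to the game.

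\appendix
\section{Auxiliary proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Put $\kappa_u=\varphi_u*\bar\varphi_u$. Since $\varphi_u$ is even, $\hat\kappa_u=|\hat\varphi_u|^2$. A change of variables gives
\[
\kappa_u(z)=\int\rho(b+z/2)\,\rho(b-z/2)\,e^{2\ii uz\cdot b}\dd b.
\]
We compare this with $\kappa_u^0(z)=\int\rho(b)^2e^{2\ii uz\cdot b}\dd b$. The difference of the amplitudes is supported in $|b|\le1$, and each of its $b$-derivatives is $O(|z|)$. Integration by parts gives
\[
|\kappa_u(z)-\kappa_u^0(z)|\le C|z|(1+u|z|)^{-d-2},\qquad\text{so}\qquad\|\kappa_u-\kappa_u^0\|_{L^1}\le Cu^{-d-1}.
\]

Next, $\hat\kappa_u^0(\omega)=(\pi/u)^d\rho(\omega/2u)^2$. Define $\upsilon$ by
\[
\hat\upsilon(\omega)=\pi^d\int_{|\omega|/2}^\infty\rho(t)^2\,\frac{\dd t}t.
\]
This function is smooth, compactly supported, and equal to a constant $c_0>0$ near the origin. So $\upsilon$ is a Schwartz function with integral $c_0$. Comparing Fourier transforms shows that
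\[
\int_1^Lu^{d-1}\kappa_u^0\dd u=L^d\upsilon(L\,\cdot)-\upsilon.
\]
The first term on the right is an approximate identity of mass $c_0$. For bounded uniformly continuous $G$, it follows that
\begin{equation}\label{eq:limit}
\lim_{L\to\infty}\int_0^Lu^{d-1}(\kappa_u*G)(x)\dd u=c_0G(x)+(\kappa*G)(x),
\end{equation}
where
\[
\kappa=\int_0^1u^{d-1}\kappa_u\dd u+\int_1^\infty u^{d-1}(\kappa_u-\kappa_u^0)\dd u-\upsilon\ \in L^1(\R^d).
\]

Taking $G(x)=e^{\ii\omega\cdot x}$ in~\eqref{eq:limit} gives $c_0+\hat\kappa(\omega)=\int_0^\infty u^{d-1}|\hat\varphi_u(\omega)|^2\dd u$. We claim that this is positive. Write
\[
\hat\varphi_u(\omega)=\int_0^\infty\rho(r)\,r^{d-1}j_\omega(r)\,e^{\ii ur^2}\dd r,\qquad j_\omega(r)=\int_{|\vartheta|=1}e^{-\ii r\omega\cdot\vartheta}\dd\vartheta.
\]
The function $j_\omega$ is analytic with $j_\omega(0)>0$, so its zeros are isolated. After the substitution $t=r^2$, the map $u\mapsto\hat\varphi_u(\omega)$ is the Fourier transform of a nonzero compactly supported function. It is therefore entire and not identically zero, which proves the claim.

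We have shown that $c_0\ne0$ and that $c_0+\hat\kappa$ never vanishes. By Wiener's lemma, $c_0\delta_0+\kappa$ has an inverse $\mu$ in the convolution algebra $\mathbb C\delta_0\oplus L^1(\R^d)$. The inverse is unique and $\kappa$ is radial, so $\mu$ is rotation invariant. Apply~\eqref{eq:limit} to $G=\mu*F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
The quantity $\nu_X(y)$ in~\eqref{eq:coarea} is the $\cH^{q+1}$-measure of
\[
\{(x,t)\ :\ x\in\Omega_y\cap X,\ 0<t<1/J(x)\}.
\]
These sets form a semialgebraic family in $\lambda$, $y$, and the center and side of the cube $X$. Put $p(\lambda,x,X)=(\nu_X/\nu_\Xi)(h_\lambda(x))$, with the value $0$ if the denominator is $0$ or infinite. By (G3), $p$ is one definable function with values in $[0,1]$, and it does not depend on $\eps$. For regular $\lambda$,
\begin{equation}\label{eq:gram}
D_\lambda(g_\sigma)=\sum_{X,X'}g_\sigma(X)\,g_\sigma(X')\int_\Xi p(\lambda,x,X)\,p(\lambda,x,X')\dd x,
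\end{equation}
where the sum runs over cells and $g_\sigma(X)=\pm1$ is the value on $X$.

Let $\tau=\eps^{3m}$. Apply (G4)(a) to the product in~\eqref{eq:gram}, with parameter $(\lambda,X,X')$. We obtain at most $C\tau^{-3}$ points $x_l$ whose averages approximate all these integrals within $\tau$. Then apply (G4)(b) to $p$, with parameter $\lambda$ and points $(x_l,X)$. The settings split into at most $\eps^{-C}$ classes, within which each value $p(\lambda,x_l,X)$ varies by at most $\tau$.

For two regular settings in one class, each integral in~\eqref{eq:gram} differs by at most $4\tau$. There are $\eps^{-2m}$ terms, so their values of $D_\lambda(g_\sigma)$ differ by at most $4\eps^m$, for every $\sigma$.

Choose a regular representative $\lambda$ from each class that has one. Write $D_\lambda(g_\sigma)=\sigma^\top B_\lambda\sigma$, where $B_\lambda$ is the Gram matrix of the functions $\E[e_j\mid h_\lambda]$. Lemma~\ref{lem:trace} gives $\operatorname{tr}B_\lambda\le C\eps^q$. Conditional expectation is a contraction, and the $e_j$ are orthogonal with squared norm $2\eps^m$. Hence $\|B_\lambda\|\le2\eps^m$. By~\eqref{eq:quad} and a union bound over the representatives, at least half of the vectors $\sigma$ satisfy
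\[
D_\lambda(g_\sigma)\le C\eps^q+C\eps^m\log(1/\eps)\qquad\text{for all regular }\lambda.
\]
Since $k\ge1$, we have $\eps^m\log(1/\eps)\le\eps^q$, and the claim follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{EK} P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. \emph{Math. Program.}, 171, 2018.

\bibitem{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 2015.

\bibitem{Gao} R.~Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. arXiv:2009.04382.

\bibitem{PFG} G.~Pantazis, B.~Franci, and S.~Grammatico. Data-driven Wasserstein distributionally robust generalized Nash equilibrium problems with heterogeneous uncertainty. arXiv:2312.03573.

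\bibitem{WPG} Z.~Wang, G.~Pantazis, S.~Grammatico, M.~M. Zavlanos, and K.~H. Johansson. Wasserstein distributionally robust Nash equilibrium seeking with heterogeneous data: a Lagrangian approach. arXiv:2511.14048.

\bibitem{MM} N.~Mandal and S.~Mart\'inez. Distributionally robust Nash equilibrium seeking with partial observations and distributed communication. arXiv:2605.15534.

\bibitem{BCM} D.~Boskos, J.~Cort\'es, and S.~Mart\'inez. High-confidence data-driven ambiguity sets for time-varying linear systems. arXiv:2102.01142.

\bibitem{AP} P.~Ahadi and K.~Paynabar. Certifying distributionally robust decisions from projection observations. arXiv:2610.34493.

\bibitem{JS} I.~M. Johnstone and B.~W. Silverman. Speed of estimation in positron emission tomography and related inverse problems. \emph{Ann. Statist.}, 18, 1990.

\bibitem{BR} P.~J. Bickel and Y.~Ritov. Estimating linear functionals of a PET image. \emph{IEEE Trans. Med. Imaging}, 14, 1995.

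\bibitem{ZWEA} S.~Zeng, S.~Waldherr, C.~Ebenbauer, and F.~Allg\"ower. Ensemble observability of linear systems. \emph{IEEE Trans. Automat. Control}, 61, 2016.

\bibitem{BG} S.~G. Bobkov and F.~G\"otze. Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.

\bibitem{NWS} J.~Niles-Weed and J.~Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

\bibitem{CFMW} G.~Carlier, A.~Figalli, Q.~M\'erigot, and Y.~Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

\bibitem{Zig} A.~Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

\bibitem{RCW} Sharp stability for restricted Cram\'er--Wold projections. arXiv:2612.32456.

\bibitem{KNS} S.~Kolouri, K.~Nadjahi, U.~\c{S}im\c{s}ekli, R.~Badeau, and G.~Rohde. Generalized sliced Wasserstein distances. In \emph{NeurIPS}, 2019.

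\bibitem{ACT} J.~Acharya, C.~L. Canonne, and H.~Tyagi. Inference under information constraints I: lower bounds from chi-square contraction. \emph{IEEE Trans. Inform. Theory}, 66, 2020.

\bibitem{ACST} J.~Acharya, C.~L. Canonne, Z.~Sun, and H.~Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. In \emph{NeurIPS}, 2023.

\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer, 2004.

\bibitem{Stein} E.~M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{HKZ} D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, 2012.

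\bibitem{DM} L.~van den Dries and C.~Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.}, 85, 1994.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{CLR} G.~Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.}, 44, 2000.

\bibitem{BCL} S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem{Rosen} J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $N$-person games. \emph{Econometrica}, 33, 1965.

\bibitem{NO} A.~Nedi\'c and A.~Olshevsky. Distributed optimization over time-varying directed graphs. \emph{IEEE Trans. Automat. Control}, 60, 2015.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19, 2009.

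\end{thebibliography}

\end{document}
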